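# Sharp Smoothness Thresholds for a Non-monotonic Trust Region Algorithm with Expanding Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Wu, Zhou, Li and Sun proved $\liminf\|g_k\|=0$ for a trust region algorithm that takes a non-monotonic Wolfe step at every iteration. We determine how much more is true when this step is found by expansion and bisection, for bounded model matrices and trial steps bounded by a multiple of the gradient norm. Let the objective be convex with compact level sets, smooth of order $p$ and with growth of order $q$, where $2\le p\le q$ and $q>2$. If the reference value is the maximum of the last $N+1\ge2$ function values, the worst-case error of the last iterate has order $k^{-\min\{q/(q-2),\,p/(q-p)\}}$, and convergence of the iterates is guaranteed if and only if $q<p+1$. Weights bounded away from one restore the classical order $k^{-q/(q-2)}$ and convergence of the iterates for all such $p,q$. Without convexity, for a range of parameters, a double-well example shows that the lower limit cannot be replaced by a limit and that the function values need not converge.***

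**Key words:** *non-monotonic, trust region, Wolfe line search, lower bound, Łojasiewicz inequality*

## 1. INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x), \tag{1}$$

where $f$ has a locally Lipschitz gradient. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. Given a symmetric matrix $B_k$ and a radius $\Delta_k$, a trust region method takes its trial step $d_k$ from the sub-problem

$$\min\ \phi_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k. \tag{2}$$

Wu, Zhou, Li and Sun [1] update the radius by Hei's rule [2] and always set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha=\alpha_k$ satisfies

$$f(x_k+\alpha d_k)\le R_k+\beta\alpha g_k^Td_k, \tag{3}$$

$$\nabla f(x_k+\alpha d_k)^Td_k\ge\gamma g_k^Td_k. \tag{4}$$

The reference value is that of Ahookhosh and Amini [3]:

$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad f_{l(k)}=\max_{0\le j\le\min\{k,N\}}f_{k-j},\qquad \eta_k\in[0,1].$$

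They prove $\liminf\|g_k\|=0$. Their Lemma 4 also asserts that $f_k$ converges. Its proof passes from $\alpha_kg_k^Td_k\to0$ to $\alpha_k\|d_k\|\to0$ along a subsequence. This is justified for bounded step lengths, but (4) can force them to be unbounded.

Grippo et al. [4] introduced the maximum rule $\eta_k\equiv1$, and Dai [5] proved its R-linear convergence on uniformly convex functions. Both use bounded step lengths. Zhang and Hager [6] allowed Wolfe steps with an averaged reference value.

Absil et al. [7] showed that bounded iterates of monotone Wolfe methods converge under an angle condition and a Łojasiewicz inequality. For convex $f$, growth of order $q$ is equivalent to this inequality with exponent $1-1/q$ [8], and the associated classical rate for the function values is $k^{-q/(q-2)}$. Bolte and Pauwels [9] gave smooth convex functions, without such growth, on which exact line searches produce divergent iterates.

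Qian and Pan [10] and Qian et al. [11] extended the Łojasiewicz theory to the maximum rule. Their framework assumes $f_{k+1}\le f_{l(k)}-a\|x_{k+1}-x_k\|^2$ for a fixed $a>0$, which Wolfe steps need not satisfy.

We show that the conclusions of this theory can fail when the maximum rule is combined with the usual expanding Wolfe search, and we find exactly when they do for convex functions. The answer depends on the order of smoothness, although the algorithm evaluates only first derivatives. Under assumptions (H1)–(H3) of Section 3 we obtain the following, with $p/0=\infty$.

| Weights | Worst-case order of $f_k-\min f$ | Convergence of $x_k$ guaranteed |
|---|---|---|
| $\sup\eta_k<1$ | $k^{-q/(q-2)}$ | always |
| $\eta_k\equiv1$, $N\ge1$ | $k^{-\min\{q/(q-2),\,p/(q-p)\}}$ | if and only if $q<p+1$ |

For the rate, the transition between the two rows occurs when $1-\eta_k$ has order $1/k$. The worst case is taken over all bounded matrix sequences, which is the class analyzed in [1]. We also disprove Lemma 4 of [1] with a constant matrix and a nonconvex function of one variable.

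## 2. THE ALGORITHM

We first fix the two orders used throughout. Let $f^*=\min f$, let $X^*$ be the set of minimizers, and put $\mathcal L=\{x:f(x)\le f_0\}$.

**Definition 1** Let $p\ge2$ be real and $m=\lceil p\rceil-1$. The function $f$ is *smooth of order $p$* if its $m$th derivative exists and is Hölder continuous with exponent $p-m$ on bounded sets. It has *growth of order $q$* if, for some $\mu>0$,

$$f(x)-f^*\ge\mu\operatorname{dist}(x,X^*)^q\qquad\forall x\in\mathcal L.$$

The algorithm below is that of [1] with zero stopping tolerance. The search for $\alpha_k$ is left open in [1], and we use the standard bracketing procedure [12, 13]. Of Hei's function $\mathcal R$ we need only that it is positive and exceeds one on $[c_1,\infty)$.

**Algorithm 1**

**Step 1** Choose $x_0$, $B_0$, $\Delta_0>0$, $N\ge0$, $0<\beta<\gamma<1$, $0<c_1<1$, $0<\tau\le1/2$ and an expansion factor $\omega\ge2$. Set $k=0$.

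**Step 2** Stop if $g_k=0$.

**Step 3** Find $d_k$ with $\|d_k\|\le\Delta_k$ such that, with $pred_k=\phi_k(0)-\phi_k(d_k)$,

$$\min\{pred_k,\,-g_k^Td_k\}\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}. \tag{5}$$

**Step 4** Start with $\alpha=1$, $\underline\alpha=0$, $\overline\alpha=\infty$. If (3) fails, set $\overline\alpha=\alpha$. If (3) holds and (4) fails, set $\underline\alpha=\alpha$. The next trial value is $\omega\alpha$ if $\overline\alpha=\infty$, and $(\underline\alpha+\overline\alpha)/2$ otherwise. Let $\alpha_k$ be the first trial value satisfying (3) and (4), and set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 5** Set $\rho_k=(R_k-f(x_k+d_k))/pred_k$ and $\Delta_{k+1}=\mathcal R(\rho_k)\Delta_k$. Choose a symmetric $B_{k+1}$, increase $k$ by one and return to Step 2.

**Lemma 2** If $f$ is continuously differentiable and bounded below, Step 4 terminates. Moreover, either $\alpha_k\le1$, or (4) fails at some $\alpha\in[\alpha_k/\omega,\alpha_k)$.

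**Proof.** Put $\varphi(\alpha)=f(x_k+\alpha d_k)$. Expansion ends because $f$ is bounded below. During bisection, (3) holds at $\underline\alpha$ and fails at $\overline\alpha$, while $\varphi'(\underline\alpha)<\gamma\varphi'(0)$. If the bracket shrank to a point $\alpha^*$, we would get $\beta\varphi'(0)\le\varphi'(\alpha^*)\le\gamma\varphi'(0)$, which is impossible. If $\alpha_k>1$, the last trial value that was expanded has the stated property. ∎

## 3. CONVERGENCE ANALYSIS

We consider infinite runs under the following assumptions.

**Assumption**

**(H1)** $f$ is continuously differentiable, $\mathcal L$ is compact, and $\nabla f$ has Lipschitz constant $L$ on $\mathcal L$.

**(H2)** There is $b>0$ with $\|B_k\|\le b$ and $\|d_k\|\le b\|g_k\|$ for all $k$.

**(H3)** $f$ is convex, smooth of order $p$ and has growth of order $q$, where $2\le p\le q$ and $q>2$.

The first two follow from the assumptions of [1]. Below, $c$ and $C$ denote positive constants that may change from line to line but do not depend on the iteration. Put

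$$s_k=x_{k+1}-x_k,\quad P_k=\|g_k\|\|s_k\|,\quad e_k=f_k-f^*,\quad F_k=f_{l(k)}-f^*,\quad\xi_k=1-\eta_k.$$

**Lemma 3** Under (H1) and (H2), the sequence $F_k$ is non-increasing, and

$$-g_k^Ts_k\ge cP_k,\qquad\|s_k\|\ge c\|g_k\|, \tag{6}$$

$$e_{k+1}\le F_k-\xi_k(F_k-e_k)-cP_k. \tag{7}$$

**Proof.** The minimum on the right of (5) is at least $\min\{1,b^{-2}\}\|d_k\|$. This gives the first part of (6), and then (3) gives (7). Hence $F_{k+1}\le F_k$, and all iterates lie in $\mathcal L$. Finally, (4) gives

$$L\|s_k\|^2\ge(g_{k+1}-g_k)^Ts_k\ge(1-\gamma)|g_k^Ts_k|\ge cP_k.\qquad∎$$

Following [4], we shall argue backwards from indices at which the maximum is attained. Let $T_m=F_{m(N+1)}$. For $m\ge1$, choose $l_m\in[m(N+1)-N,\,m(N+1)]$ with $e_{l_m}=T_m$. The *window* $W_m=\{l_m,\dots,l_{m+1}-1\}$ has at most $2N+1$ elements. For a fixed window put

$$D_m=T_{m-1}-T_{m+1},\qquad w_j=T_{m-1}-e_j\ge0\quad(l_m\le j\le l_{m+1}).$$

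Since $F_j\le T_{m-1}$ on $W_m$, inequality (7) yields

$$w_{j+1}\ge\xi_jw_j+cP_j\quad(j\in W_m),\qquad w_{l_{m+1}}=D_m. \tag{8}$$

**Corollary 4** Under (H1) and (H2), if $\sup\eta_k<1$, then $f_k$ converges and $g_k\to0$.

**Proof.** By (8), $w_j\le CD_m$ and $P_j\le CD_m$ on $W_m$. Now $T_m$ converges, so $D_m\to0$, and $\|g_j\|^2\le CP_j$ by (6). ∎

Results of this kind are known for related methods [6, 14]. The next lemma is the key to the remaining case. It bounds how far an expanded step can climb. Write $\delta_k=\operatorname{dist}(x_k,X^*)$.

**Lemma 5** Under (H1)–(H3),

$$\delta_k\le Ce_k^{1/q},\qquad\|g_k\|\ge c\delta_k^{q-1},\qquad\|g_k\|\ge ce_k^{1-1/q}, \tag{9}$$

$$\|s_k\|\le C\delta_k,\qquad\delta_{k+1}\le C\delta_k, \tag{10}$$

$$e_{k+1}\le e_k+CP_k+C\|s_k\|^p. \tag{11}$$

**Proof.** Convexity gives $e_k\le\|g_k\|\delta_k$. With the growth condition this proves (9). The second part of (10) follows from the first.

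Put $\psi(t)=\nabla f(x_k+ts_k)^Ts_k$, so that $e_{k+1}-e_k=\int_0^1\psi$. If $\alpha_k\le1$, then $\|s_k\|\le b\|g_k\|\le bL\delta_k$ and $\psi\le L\|s_k\|^2\le LbP_k$ on $[0,1]$. Both (10) and (11) follow.

Suppose $\alpha_k>1$. Since $\psi$ is non-decreasing, Lemma 2 gives

$$\psi(0)\le\psi(t)<\gamma\psi(0)\qquad(0\le t\le1/\omega).$$

Integrating and using (6), we get $e_k\ge(\gamma/\omega)|\psi(0)|\ge cP_k$. Together with $e_k\le\|g_k\|\delta_k$, this proves (10).

By Taylor's theorem there is a polynomial $\pi$ of degree at most $\lceil p\rceil-2$ with $|\psi-\pi|\le C\|s_k\|^p$ on $[0,1]$. On $[0,1/\omega]$ we have $|\psi|\le P_k$, so $|\pi|\le P_k+C\|s_k\|^p$ there. All norms on the polynomials of a fixed degree are equivalent. Therefore $|\psi|\le CP_k+C\|s_k\|^p$ on $[0,1]$, which proves (11). ∎

**Theorem 6** Under (H1)–(H3), for any weights,

$$f_k-f^*=O\big(k^{-\min\{q/(q-2),\,p/(q-p)\}}\big).$$

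If $k(1-\eta_k)\to\infty$, then $f_k-f^*=O(k^{-q/(q-2)})$.

**Proof.** We first show that

$$e_{k+1}\le F_k-c\min\{F_k^{2-2/q},\ \xi_kF_k+F_k^{q/p}\}. \tag{12}$$

If $e_k\ge F_k/4$, then (6) and (9) give $P_k\ge cF_k^{2-2/q}$, and (7) applies. Since $F_k^{2-2/q}\le CF_k$, inequality (12) also holds if $e_{k+1}\le F_k/2$, or if the term $CP_k$ in (11) is at least $F_k/8$.

In the remaining case, (11) forces $\|s_k\|^p\ge cF_k$. By (9) and (10),

$$P_k\ge c\|s_k\|^q\ge cF_k^{q/p}.$$

Also $F_k-e_k\ge3F_k/4$, so (12) again follows from (7).

Let $\zeta_m$ be the least $\xi_k$ with $m(N+1)\le k\le m(N+1)+N$, and put

$$\Psi_m(t)=\min\{t^{2-2/q},\ \zeta_mt+t^{q/p}\}.$$

These functions are uniformly Lipschitz on $[0,T_0]$. After decreasing $c$, the map $t\mapsto t-c\Psi_m(t)$ is increasing there. Hence (12) gives $T_{m+1}\le T_m-c\Psi_m(T_m)$. For $a>0$, the inequality $(1-x)^{-a}\ge1+ax$ then yields

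$$T_{m+1}^{-a}\ge T_m^{-a}+ac\,T_m^{-1-a}\Psi_m(T_m). \tag{13}$$

With $a=\max\{(q-2)/q,(q-p)/p\}$, the last term is bounded below by a positive constant. This proves the first assertion.

For the second, take $a=(q-2)/q$ and $y_m=T_m^{-a}$. Then (13) gives $y_{m+1}\ge y_m+c\min\{1,\zeta_my_m\}$. Choose $m_0\ge1$ with $cm\zeta_m\ge1$ for $m\ge m_0$, and let $c'=\min\{c,y_{m_0}/m_0\}$. Induction gives $y_m\ge c'm$ for $m\ge m_0$. ∎

**Theorem 7** Assume (H1)–(H3). If $q<p+1$ or $\sup\eta_k<1$, then $\sum_k\|s_k\|<\infty$, and $x_k$ converges to a minimizer.

**Proof.** If $\sup\eta_k=1$, call step $j$ *long* when $\|s_j\|^{p-1}>\|g_j\|$. If $\sup\eta_k<1$, no step is called long. In either case,

$$w_j\le Cw_{j+1}\quad\text{for every }j\in W_m\text{ that is not long}. \tag{14}$$

In the first case this follows from (11), (8) and $\|s_j\|^p\le P_j$. In the second it follows from (8) alone.

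Call a window *exceptional* if it contains a long step, and *ordinary* otherwise. Abbreviate $T=T_{m-1}$ and $D=D_m$. By (9), $\delta_j\le CT^{1/q}$ throughout $W_m$.

*Ordinary windows.* Here (8) and (14) give $w_j,P_j\le CD$ on $W_m$. If $e_j\ge T/2$, then $\|g_j\|\ge cT^{1-1/q}$. If $e_j<T/2$, then $D\ge cT$, while $\|s_j\|\le CT^{1/q}$ by (10). In both cases,

$$\|s_j\|\le CD\,T^{-(1-1/q)}. \tag{15}$$

*Exceptional windows.* These occur only when $q<p+1$. Since $p+1\le2p-1$, the number

$$\chi=\max\Big\{1-\frac1q,\ \frac{pq-2p+1}{q(p-1)},\ \frac{q-1}{p}\Big\}$$

is less than one. Let $j$ be the last long step of $W_m$. By (8) and (14), $w_{j+1},P_j\le CD$. We claim that

$$\delta_j\le CD\,T^{-\chi}. \tag{16}$$

Fix a small constant $c'>0$. If $D\ge c'T$, then (16) follows from $\delta_j\le CT^{1/q}$. Otherwise we may assume that $e_{j+1}\ge3T/4$ and that the term $CP_j$ in (11) is at most $T/8$. Two cases remain.

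If $e_j\ge T/2$, then, because step $j$ is long,

$$CD\ge P_j\ge\|g_j\|^{p/(p-1)}\ge cT^{p(q-1)/(q(p-1))}.$$

Together with $\delta_j\le CT^{1/q}$, this gives (16) with the second exponent in $\chi$.

If $e_j<T/2$, then (11) gives $\|s_j\|\ge cT^{1/p}$, and (10) gives $\delta_j\ge cT^{1/p}$. Thus

$$CD\ge P_j\ge c\delta_j^{q-1}\|s_j\|\ge c\delta_jT^{(q-1)/p},$$

which gives (16) with the third exponent. By (10), the bound (16) also holds for $\delta_{l_{m+1}}$.

*Summation.* For any $0<\sigma<1$,

$$\sum_mD_mT_{m-1}^{-\sigma}\le2\int_0^{T_0}t^{-\sigma}dt<\infty.$$

So the steps in ordinary windows have finite total length, and the sum of $\delta_{l_{m+1}}$ over exceptional windows is finite.

By (10), the steps in an exceptional window $W_m$ have total length at most $C\delta_{l_m}$. If $W_{m'}$ is the preceding exceptional window, then $\delta_{l_m}$ is at most $\delta_{l_{m'+1}}$ plus the length of the steps in the ordinary windows between them. Each of these quantities is used once, so the total length is finite. The limit is a minimizer by Theorem 6. ∎

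**Corollary 8** If $f$ is convex and real analytic, and (H1) and (H2) hold, then $x_k$ converges for every choice of weights.

**Proof.** The Łojasiewicz inequality on the compact set $\mathcal L$ gives growth of some order $q>2$. Apply Theorem 7 with $p=q$. ∎

## 4. LOWER BOUNDS

In all our examples the matrices are bounded and uniformly positive definite, and (2) is solved exactly by $d_k=-B_k^{-1}g_k$. Then

$$-g_k^Td_k=2\,pred_k\ge\|g_k\|^2/\|B_k\|,$$

so (5) and (H2) hold. We always have $\rho_k\ge c_1$, so the radius never shrinks and it suffices to check $\|d_k\|\le\Delta_0$. All gradients are globally Lipschitz.

**Lemma 9** Let $x_k$ be a sequence with $g_k\ne0$, and suppose that for some $\theta>0$ and all $k$:

1) $-g_k^Ts_k\ge\theta\|g_k\|\|s_k\|$ and $\theta\|g_k\|\le\|s_k\|\le\Delta_0$;

2) $\nabla f$ is constant on the segment from $x_k$ to $x_k+s_k/\omega$;

3) (3) and (4) hold with $\alpha=1$ and $s_k$ in place of $d_k$.

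Then Algorithm 1 generates this sequence for some bounded, uniformly positive definite matrices $B_k$.

**Proof.** Let $i\ge1$ be least with $\omega^{-i}\|s_k\|\le\theta\|g_k\|$, and put $d_k=\omega^{-i}s_k$. Then $\theta\|g_k\|/\omega\le\|d_k\|\le\theta\|g_k\|$. Define

$$B_k=I-\frac{d_kd_k^T}{\|d_k\|^2}+\frac{g_kg_k^T}{|g_k^Td_k|}.$$

This matrix is positive definite and satisfies $B_kd_k=-g_k$. Moreover $\|B_k\|\le1+\omega/\theta^2$ and $\det B_k=|g_k^Td_k|/\|d_k\|^2\ge1$, so its eigenvalues are bounded away from zero.

By 2), $\rho_k\ge2$, and the trial values $1,\omega,\dots,\omega^{i-1}$ satisfy (3) and violate (4). By 3), the value $\omega^i$ is accepted. ∎

**Theorem 10** Let $2\le p<q$, and fix the parameters of Algorithm 1 with $N\ge1$. There are a function $f$ on $\mathbb R^3$, a starting point, matrices $B_k$ and a constant $c_0>0$ with the following properties. Assumptions (H1)–(H3) hold, and whenever $1-\eta_k\le c_0/(k+1)$ for all $k$:

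1) $f_k-f^*\ge ck^{-p/(q-p)}$ for all even $k\ge2$;

2) if $q\ge p+1$, the cluster points of $x_k$ fill a segment of length one.

If $\omega>2$ and $\beta<1/2$, conclusion 1) can also be obtained with a function of one variable.

**Proof.** *The function.* Put $\nu=(1-\beta)/32$, $M=2/\nu$ and $\ell_j=M^{-j}$. For $r\ge2$, choose a non-decreasing $C^\infty$ function $h_r$ on $(0,\infty)$ such that

$$h_r=1\ \text{ on }[\nu,\infty),\qquad h_r(t/M)=M^{1-r}h_r(t)\quad(0<t\le1).$$

It is determined by a smooth transition from $M^{1-r}$ to $1$ on $[\nu/2,\nu]$. Let $H_r(t)=\int_0^th_r$ for $t>0$, and $H_r(t)=0$ for $t\le0$.

The function $H_r$ is convex. By scaling, $H_r(t)\ge ct^r$ and $|H_r^{(i)}(t)|\le C_it^{r-i}$ for $0<t\le1$. Hence $H_r$ is smooth of order $r$. For $\ell=\ell_j$, $j\ge0$, and $\nu\ell\le t\le\ell$,

$$H_r'(t)=\ell^{r-1},\qquad\ell^{r-1}(t-\nu\ell)\le H_r(t)\le\ell^{r-1}t. \tag{17}$$

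Define

$$f(u,v,z)=H_p(u)+H_p(v)+H_q(-u-v)+H_q(z-1)+H_q(-z-1).$$

This function is convex, coercive and smooth of order $p$, with $f^*=0$ and $X^*=\{(0,0)\}\times[-1,1]$. It has growth of order $q$, because $\max\{u,v,-u-v\}\ge\frac12\max\{|u|,|v|\}$.

*The iterates.* Fix a large $j_0$. For $j\ge j_0$ put $n_j=\lfloor\ell_j^{p-q}/32\rfloor$, and form the pairs

$$\Big(\ell_j,\ \ell_j\big(\tfrac14-4h\ell_j^{q-p}\big)\Big),\qquad h=0,\dots,n_j-1.$$

List all these pairs, in order of increasing $j$ and then $h$, as $(\lambda_i,t_i)$, $i\ge0$. Thus $\lambda_i/8\le t_i\le\lambda_i/4$.

Let $z_0=0$ and $z_{i+1}=z_i\pm\lambda_{i+1}$. Keep the sign until $z_i$ passes $1/2$ or $-1/2$ in the direction of motion, and then reverse it. For large $j_0$ we have $|z_i|\le1$, so the last two terms of $f$ vanish along the path. For even $i$ set

$$x_{2i}=(t_i,-\tfrac34\lambda_i,z_i),\qquad x_{2i+1}=(0,-\lambda_{i+1},z_i).$$

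For odd $i$ use the same formulas with the first two coordinates exchanged. By symmetry, it suffices to verify Lemma 9 for even $i$.

*The descending step $k=2i$.* Write $\lambda=\lambda_i$, $t=t_i$ and $\epsilon=\lambda^{q-p}$. We have $s_k=(-t,\frac34\lambda-\lambda_{i+1},0)$. On the first half of this step, $u\in[\lambda/16,\lambda]$, $v<0$ and $-u-v\in[\lambda/4,\lambda]$. By (17), the gradient there is constant and equals $\lambda^{p-1}(1-\epsilon,-\epsilon,0)$. Moreover,

$$g_k^Ts_k=-\lambda^{p-1}t+O(\epsilon\lambda^p),\qquad g_{k+1}^Ts_k=O(\epsilon\lambda^p),$$

$$f_k-f_{k+1}\ge\lambda^{p-1}(t-\nu\lambda)-\epsilon\lambda^p.$$

Since $\nu\lambda\le(1-\beta)t/4$, conditions (3) and (4) hold for large $j_0$, even with $f_k$ in place of $R_k$. Condition 1) of Lemma 9 holds because $\lambda/8\le\|s_k\|\le2\lambda$ and $\|g_k\|\le2\lambda^{p-1}$.

*The climbing step $k=2i+1$.* Now write $\lambda=\lambda_{i+1}$, $t=t_{i+1}$ and $\epsilon=\lambda^{q-p}$. We have $s_k=(-\frac34\lambda,\lambda+t,\pm\lambda)$. On the first half of this step, $u,v\le0$ and $-u-v\in[\lambda/2,\lambda]$. The gradient there is constant and equals $-\lambda^{q-1}(1,1,0)$. Hence

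$$\tfrac14\lambda^q\le-g_k^Ts_k\le\tfrac12\lambda^q,\qquad g_{k+1}^Ts_k=\lambda^{p-1}(\lambda+t)+g_k^Ts_k>0.$$

This gives (4) and condition 1) of Lemma 9.

For (3), assume for the moment that $\xi_k\le\epsilon\le1/2$. Since $N\ge1$, we have $R_k\ge(1-\epsilon)f_{k-1}$. If $\lambda_i=\lambda$, then (17) gives

$$f_{k-1}\le\lambda^p,\qquad f_{k-1}-f_{k+1}=4(1-\epsilon)\lambda^q\ge2\lambda^q.$$

If $\lambda_i=M\lambda$, then $f_{k-1}\ge(M\lambda)^p/16\ge4\lambda^p$ and $f_{k+1}\le\lambda^p$. In either case $R_k-f_{k+1}\ge\lambda^q$, which proves (3).

*Counting.* The numbers $n_j$ grow geometrically. Hence, with constants that may depend on $j_0$,

$$c(i+1)\le\lambda_i^{p-q}\le C(i+1). \tag{18}$$

So the temporary assumption $\xi_k\le\epsilon$ follows from $\xi_k\le c_0/(k+1)$ if $c_0$ is small enough. Lemma 9 now shows that Algorithm 1 generates the sequence.

Conclusion 1) follows from (18) and $f_{2i}\ge\lambda_i^p/16$. If $q\ge p+1$, then (18) gives $\sum_i\lambda_i=\infty$, while $\lambda_i\to0$. The cluster set is therefore $\{(0,0)\}\times[-1/2,1/2]$.

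*One variable.* Let $\omega>2$ and $\beta<1/2$. Repeat the construction with $\nu=\min\{1-2\beta,1-2/\omega\}/32$ and

$$f(x)=H_p(x)+H_q(-x),\qquad x_{2i}=t_i,\qquad x_{2i+1}=-t_{i+1}.$$

Each step has length at most $2|x_k|$. Its first fraction $1/\omega$ therefore stays in an interval on which (17) makes $f'$ constant. The derivative changes sign across each step, so (4) holds.

On a descending step, $|g_ks_k|\le2t\lambda^{p-1}$ and $\nu\lambda\le(1-2\beta)t/4$, which gives (3) as before. On a climbing step, $|g_ks_k|\le\lambda^q/2$, and the preceding estimate $R_k-f_{k+1}\ge\lambda^q$ still holds. ∎

For $p>2$ these functions are twice continuously differentiable, as required in [1]. Letting $q$ increase shows that, for each fixed $p$, no bound $f_k-f^*=O(k^{-a})$ with $a>0$ holds for all coercive convex functions that are smooth of order $p$. In particular, the bound $O(1/k)$ fails as soon as $q>2p$.

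The other exponent in Theorem 6 is attained by the familiar zigzag along a flat valley.

**Theorem 11** Let $2\le p\le q$ and $q>2$. For any parameters and weights, there is a run of Algorithm 1 on $\mathbb R^2$ satisfying (H1)–(H3) with $f_k-f^*\ge ck^{-q/(q-2)}$ for $k\ge1$.

**Proof.** Take $f(u,v)=|u|^q/q+v^2/2$ for $|u|\le1$, and extend the first term smoothly and convexly with bounded second derivative. Define $\sigma>0$ by $1/(1+\sigma^2)=(1+\beta)/2$. For a small $u_0>0$, put

$$u_{k+1}=u_k-2u_k^{q-1},\qquad v_k=(-1)^k\sigma u_k^{q-1},\qquad B_k=\operatorname{diag}\Big(\frac12,\frac{v_k}{v_k-v_{k+1}}\Big).$$

The eigenvalues of $B_k$ lie in $[1/2,1]$, and $d_k=-B_k^{-1}g_k$ leads from $(u_k,v_k)$ to $(u_{k+1},v_{k+1})$. As $u_0\to0$, uniformly in $k$,

$$\frac{f_k-f_{k+1}}{|g_k^Td_k|}\to\frac1{1+\sigma^2}=\frac{1+\beta}2,\qquad\frac{g_{k+1}^Td_k}{g_k^Td_k}\to\frac{1-\sigma^2}{1+\sigma^2}=\beta.$$

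So for small $u_0$ the unit step is always accepted and $\rho_k>1$. Finally, $u_{k+1}^{2-q}-u_k^{2-q}$ is bounded, which gives $u_k\ge ck^{-1/(q-2)}$. ∎

Theorems 6, 7, 10 and 11 prove the table in Section 1. Our last example shows that convexity cannot be dropped from Corollary 8 merely because the function is polynomial on the region visited.

**Theorem 12** Let $f(x)=x^4/4-x^2/2$ on $[-2,2]$, extended to a smooth, even, coercive function with bounded second derivative. Let $B_k\equiv2$, $\eta_k\equiv1$, $N\ge1$, $\beta<1/8$, $c_1<1/4$ and $\Delta_0\ge2$. There is a starting point for which Algorithm 1, with (2) solved exactly, satisfies

$$f_{2j}\to3/4,\qquad f_{2j+1}\to0,\qquad|g_{2j}|\to2\sqrt3.$$

**Proof.** By symmetry we may ignore signs. At $x=\sqrt3+a$, with $a>0$ small, the trial step is $d=-f'(x)/2$. It leads to a point of modulus

$$y(a)=x(x^2-3)/2=3a+O(a^2).$$

As $a\to0$, the decrease of $f$ tends to $3/4$, the number $|f'(x)d|$ tends to $6$, and the new derivative tends to zero. So for small $a$ the unit step is accepted and $\rho_k>c_1$.

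From $y=y(a)$, the expansion visits the points

$$\Gamma_i(a)=y+\omega^iy(1-y^2)/2,\qquad i=0,1,\dots$$

Suppose that $\Gamma_i(a)=\sqrt3+a'$ with $0<a'\le a/2$. All earlier trial points lie in $[y,0.9]$, where $f'\le f'(y)<0$. They satisfy (3) and violate (4), and $\rho_k\ge2$. At $\sqrt3+a'$ the derivative is positive, so (4) holds. Condition (3) holds there as well, because

$$f(\sqrt3+a)-f(\sqrt3+a')\ge\sqrt3\,a,\qquad\beta|f'(y)|(\sqrt3+a'-y)\le a.$$

Thus two iterations replace $a$ by $a'$.

It remains to find an infinite chain of such values. All $\Gamma_i$ are increasing on a fixed small interval $[0,a^*]$. For large $i$, the map $\Gamma_i-\sqrt3$ sends a compact subinterval $J_i$ onto $[0,0.01]$. The endpoints of $J_i$ are asymptotic to $\frac23\omega^{-i}\sqrt3$ and $\frac23\omega^{-i}(\sqrt3+0.01)$. Hence, for large $i$,

$$J_{i+2}\subset(0,0.01],\qquad\max J_{i+2}\le\tfrac12\min J_i.$$

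Fix a large $i_0$. The sets of $a_0\in J_{i_0}$ whose first $j$ successive images lie in $J_{i_0+2},\dots,J_{i_0+2j}$ are nonempty, compact and nested. Take $a_0$ in their intersection and $x_0=\sqrt3+a_0$. Then $|x_{2j}|\to\sqrt3$ and $x_{2j+1}\to0$, which proves the theorem. ∎

This run satisfies all the assumptions of [1]. Thus Lemma 4 and Corollary 5 of [1] are false as stated, and the lower limit in Theorem 8 of [1] cannot be replaced by a limit. By Corollary 4 above, all three conclusions hold when $\sup\eta_k<1$.

## 5. CONCLUSIONS

An expanding Wolfe search can climb from a flat region to nearly the reference value while lowering that value very little. On convex problems satisfying (H1)–(H3), smoothness limits this climb. For the maximum rule with $N\ge1$, this gives the exact exponent $\min\{q/(q-2),p/(q-p)\}$ and the threshold $q=p+1$ for convergence of the iterates. The convex combination used in [1] removes both losses when its weights stay away from one.

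Our lower bounds concern the whole sequence, and not the best point found. The matrices in Theorems 10 and 11 are chosen freely within (H2). We do not know whether a fixed quasi-Newton formula can produce the same behavior, or what the threshold for convergence of the iterates is when all directions are negative gradients.
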